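\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\lr}[1]{\left(#1\right)}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the Depth Law for $\mu$P Learning Rates\\ in ReLU MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jelassi, Hanin, Ji, Reddi, Bhojanapalli and Kumar state that, in a ReLU network of width $n$ and depth $L=O(n)$ with mean-field initialization, one gradient step of size $\eta$ changes a pre-activation in layer $\ell$ by $c_2\eta^2\ell^3+O(\eta^2\ell^2)$ in mean square. We give a short, self-contained proof of this cubic law by resampling one weight matrix at a time. The main term is then computed exactly by powers of a single $2\times2$ matrix. The computation also shows that the statement as printed is false. Under the conventions of its original proof, it becomes true once the constant $c_2$ is replaced by an explicit function of $\ell/n$. We prove this corrected form for the full range $L=O(n)$, with the stated error term.
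\end{abstract}

\section{Introduction}\label{sec:intro}
A learning rate tuned on a small network is useful for a large one only if we know how to rescale it. The \emph{maximal update} ($\mu$P) rule of \cite{yang} answers this question for width. Jelassi et al.\ \cite{jelassi} applied the rule to depth and arrived at learning rates of order $L^{-3/2}$. The aim of this note is to derive their law by an elementary calculation that is short enough to give in full.

\subsection{Overview of the Depth Law}
Consider a network with input $x\in\R^n$, $L$ hidden layers of width $n$, and $d$ outputs:
\[
z^{(1)}=W^{(1)}x,\qquad z^{(m+1)}=W^{(m+1)}\sigma(z^{(m)})\quad(1\le m\le L),\qquad \sigma(t)=\max\{0,t\}.
\]
The weights are independent centered Gaussians. Their variance is $2/n$ in layers $1,\dots,L$ and $1/n^2$ in layer $L+1$. Given a target $y\in\R^d$, a gradient step of size $\eta$ on $\mathcal L=\frac12\|z^{(L+1)}-y\|^2$ changes the pre-activations, to first order, by
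\begin{equation}\label{eq:delta}
\Delta z^{(\ell)}:=-\eta\sum_\mu \partial_\mu z^{(\ell)}\,\partial_\mu\mathcal L .
\end{equation}
Here $\mu$ runs over the weights, and derivatives are computed with $\sigma'(t)=\mathbf 1_{\{t>0\}}$. The $\mu$P learning rate $\eta^*$ is the one for which a coordinate of $\Delta z^{(L)}$ has mean square $1$.

Theorem 1.1 of \cite{jelassi} asserts that for every $c_1>0$ there are $c_2,c_3>0$ such that
\begin{equation}\label{eq:printed}
\abs{\E{(\Delta z_i^{(\ell)})^2}-c_2\eta^2\ell^3}\le c_3\eta^2\ell^2\qquad\text{whenever }\ell\le L<c_1n,
\end{equation}
for data independent of the weights with $\EE\norm{x}^2=n$ and $\EE\norm{y}^2=1$. The statement refers to the actual change after one step, in a network with $d=n$. Its proof, however, uses the first-order change \eqref{eq:delta}, keeps a single output coordinate, treats $\norm{x}^4/n^2$ as being of order one, and ends with an estimate up to constant factors. It runs through four coupled recursions for sums over weights and imports a fourth moment bound from \cite{hanin}. Two of the recursions, and the bound on the remainder, are left to analogy.

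The law was later extended to other architectures in \cite{chen,zhang,wu}, and both \cite{chen} and \cite{wu} work explicitly with \eqref{eq:delta}. Chizat and Netrapalli \cite{chizat} interpret it through the angle between the update and the backward pass, but rely on \cite{jelassi} for the depth dependence of that angle. They also warn that a large output dimension can alter the scaling. For linear networks at infinite width, Bhandarkar and Hanin \cite{bhandarkar} obtain the exact depth coefficient $\ell(\ell+1)(2\ell+1)/6$. We know of no earlier proof of an $O(\eta^2\ell^2)$ error term that is uniform over $L<c_1n$.

\subsection{Main Result: The Depth Law with Its Exact Coefficient}
The leading coefficient turns out to be given by the entire function
\begin{equation}\label{eq:Phi}
\Phi(t):=\frac{(6t^2+2t-1)e^{5t}+(4t+1)e^{-t}}{108\,t^3}=\frac13+\frac56\,t+O(t^2).
\end{equation}

\begin{theorem}\label{thm:main}
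For every $c_1>0$ there is $c_3>0$ such that the following holds. Let $1\le\ell\le L<c_1n$, let $x\in\R^n$ and $y\in\R^d$, and put $\rho=\norm{x}^2/n$. Then for every neuron $i$,
\begin{equation}\label{eq:main}
\abs{\E{(\Delta z_i^{(\ell)})^2}-\rho^2\norm{y}^2\,\Phi(\ell/n)\,\eta^2\ell^3}\le c_3\lr{\rho^2\norm{y}^2+d^2\rho^3}\eta^2\ell^2 .
\end{equation}
Moreover, $\EE[(\Delta z_i^{(\ell)})^2]\ge\frac13\rho^2\norm{y}^2\eta^2\ell^3$.
\end{theorem}

For random data independent of the weights, averaging gives the same statement with $\rho^2\norm{y}^2$ and $\rho^3$ replaced by their means, provided these are finite.

Take $\rho=\norm{y}=1$ and $d=1$, or any fixed $d$. The theorem gives $\EE[(\Delta z_i^{(\ell)})^2]=\Theta(\eta^2\ell^3)$ throughout the range $L<c_1n$, which is the estimate at which the argument of \cite{jelassi} ends. More precisely,
\[
\eta^*=\Phi(L/n)^{-1/2}\,L^{-3/2}\lr{1+O(L^{-1})}.
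\]
By \eqref{eq:Phi}, the theorem also gives \eqref{eq:printed} itself, with $c_2=1/3$, whenever $\ell^2=O(n)$. This includes the infinite width limit.

Theorem \ref{thm:main} differs from the printed statement in four ways, and in each case the printed version cannot be proved. The last three differences correspond to conventions already used in the proof in \cite{jelassi}.

\begin{proposition}\label{prop:sharp}
Let $c_1>0$. There are no constants $c_2,c_3$ for which \eqref{eq:printed} holds in any one of the following settings:
\begin{enumerate}
\item[(a)] $d=1$ and $\rho=\norm{y}=1$;
\item[(b)] $d=n$ and $\rho=\norm{y}=1$, where in fact $\EE[(\Delta z_i^{(L)})^2]\ge\eta^2L^4/4$;
\item[(c)] $d=1$, with random data subject only to $\EE\rho=\EE\norm{y}^2=1$;
\item[(d)] $d=1$ and $\rho=\norm{y}=1$, with $\eta$ arbitrary and \eqref{eq:delta} replaced by the actual change.
\end{enumerate}
In (b), (c) and (d), even the upper bound $O(\eta^2\ell^3)$ fails.
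\end{proposition}

The idea behind Theorem \ref{thm:main} is as follows. Differentiating in a random direction in layer $j$ amounts to resampling $W^{(j)}$. The mean squared update is therefore a sum, over $\ell^2$ pairs $(j,k)$, of correlations between two forward passes, one resampled at layer $j$ and the other at layer $k$. Resampling resets the covariance of the two passes to zero. Each shared layer after that adds order $1/n$ to its mean square, and this supplies the third power of $\ell$.

Several ingredients are borrowed, though we prove everything we use. The split into two terms $A$ and $B$, and the averaging over the layers above $\ell$, follow \cite{jelassi}. The sign symmetry in Lemma \ref{lem:layer} and the growth factor $1+5/n$ are familiar from \cite{hanin,products}. Probing with a random direction is the standard device of randomized trace estimation \cite{hutchinson}. Sums over pairs of layers appear in second moment computations for the neural tangent kernel \cite{ntk,seleznova} and in the depth counting of \cite{zhang}. What we add is the reduction to two forward passes, which replaces the coupled recursions by one $2\times 2$ matrix and leaves a remainder that H\"older's inequality controls.

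\section{Proof of Theorem \ref{thm:main}}
\subsection{Notation and Problem Setting}
We may assume $x\neq0$. Let $\xi_i^{(m)}=\mathbf 1\{z_i^{(m)}>0\}$ and $D^{(m)}=\operatorname{diag}(\xi^{(m)})$, and set $z^{(0)}=x$ and $D^{(0)}=I$. Then
\begin{equation}\label{eq:product}
z^{(m)}=W^{(m)}D^{(m-1)}\cdots W^{(1)}D^{(0)}x,\qquad 0\le m\le L+1.
\end{equation}
Let $W',W''$ be two copies of $W^{(1)}$, independent of each other and of the network. For $j,k\in\{1,\dots,L\}$, define
\begin{align*}
u^{(m)}&:=\text{the product \eqref{eq:product} with $W^{(j)}$ replaced by $W'$},\\
v^{(m)}&:=\text{the product \eqref{eq:product} with $W^{(k)}$ replaced by $W''$}.
\end{align*}
In both products \emph{the matrices $D^{(m)}$ remain those of the original network}. We suppress the dependence on $j$ and $k$. We also allow $k=\infty$, meaning $v=z$.

Write $\EE_m$ for expectation conditional on all matrices in the layers before $m$, where $W'$ belongs to layer $j$ and $W''$ to layer $k$. For $1\le m\le L+1$ put
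\begin{gather*}
a_m=\frac2n\|D^{(m-1)}u^{(m-1)}\|^2,\qquad b_m=\frac2n\|D^{(m-1)}v^{(m-1)}\|^2,\\
\gamma_m=\mathbf 1_{\{m\ne j,\ m\ne k\}}\,\frac2n\ip{D^{(m-1)}u^{(m-1)}}{D^{(m-1)}v^{(m-1)}}.
\end{gather*}
Under $\EE_m$ with $m\le L$, the pairs $(u_i^{(m)},v_i^{(m)})$ are i.i.d.\ centered Gaussians with variances $a_m,b_m$ and covariance $\gamma_m$. The indicator records that the two passes use independent matrices in layers $j$ and $k$. The same description holds for $m=L+1$, with the variances and covariance divided by $2n$.

\subsection{Proof Details}
The first lemma removes all derivatives from the problem.

\begin{lemma}\label{lem:split}
We have $\EE[(\Delta z_i^{(\ell)})^2]=\eta^2\sum_{j,k=1}^\ell(A_{jk}+B_{jk})$, where
\begin{align*}
A_{jk}&:=\frac{n^2}4\,\E{u_i^{(\ell)}v_i^{(\ell)}\ip{u^{(L+1)}}{z^{(L+1)}}\ip{v^{(L+1)}}{z^{(L+1)}}},\\
B_{jk}&:=\frac{n^2}4\,\E{u_i^{(\ell)}v_i^{(\ell)}\ip{u^{(L+1)}}{y}\ip{v^{(L+1)}}{y}}.
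\end{align*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:split}]
For $m\ge j$, the chain rule gives $u^{(m)}=\sum_\mu W'_\mu\,\partial_\mu z^{(m)}$, where $\mu$ runs over the weights in layer $j$. The entries $W'_\mu$ are independent and centered with variance $2/n$, so \eqref{eq:delta} becomes
\begin{equation}\label{eq:probe}
\Delta z_i^{(\ell)}=\frac{\eta n}2\sum_{j=1}^\ell\EE_{W'}\left[u_i^{(\ell)}\ip{u^{(L+1)}}{y-z^{(L+1)}}\right].
\end{equation}
Multiply this by the same identity written with $k,v,W''$, and take expectations. The terms linear in $y$ are odd in $W^{(L+1)}$ and vanish.
\end{proof}

The ReLU enters the rest of the proof only through the next observation.

\begin{lemma}\label{lem:layer}
Fix $1\le m\le L$ and omit the superscript $(m)$. Under $\EE_m$ the triples $(\xi_i,u_i,v_i)$ are i.i.d., and every monomial $\phi$ of positive even degree satisfies
\[
\EE_m[2\xi_i\,\phi(u_i,v_i)]=\EE_m[\phi(u_i,v_i)].
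\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
The $i$-th triple is a function of the $i$-th rows of the matrices in layer $m$, which gives the first claim. Negating these rows preserves their law and the value of $\phi(u_i,v_i)$. If $D^{(m-1)}z^{(m-1)}\neq0$, it almost surely turns $\xi_i$ into $1-\xi_i$, and the identity follows. Otherwise $D^{(m-1)}=0$, so $u_i=v_i=0$ and both sides vanish.
\end{proof}

Thus $a_{m+1}$, $b_{m+1}$ and, when $m+1\notin\{j,k\}$, also $\gamma_{m+1}$ are averages of $n$ conditionally i.i.d.\ terms
\begin{equation}\label{eq:averages}
2\xi_iu_i^2,\quad 2\xi_iv_i^2,\quad 2\xi_iu_iv_i,\qquad\text{with conditional means}\quad a_m,\quad b_m,\quad\gamma_m.
\end{equation}
The sum in Lemma \ref{lem:split} has $\ell^2$ terms, so an error of order one in each term is affordable. A crude bound on $A_{jk}$ therefore suffices.

\begin{lemma}\label{lem:A}
If $L<c_1n$, then $|A_{jk}|\le8e^{15c_1}d^2\rho^3$.
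\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:A}]
By Lemma \ref{lem:layer}, the first three conditional moments of $2\xi_iu_i^2$ are $a_m$, $6a_m^2$ and $60a_m^3$. Hence
\[
\EE_m[a_{m+1}^3]=\frac{n(n-1)(n-2)+18n(n-1)+60n}{n^3}\,a_m^3=\lr{1+\frac4n}\lr{1+\frac{11}n}a_m^3 .
\]
Since $a_1=2\rho$, we get $15\,\EE[a_m^3]\le120e^{15c_1}\rho^3=:M^6$ for all $m\le L+1$. So $u_i^{(\ell)}$ has sixth moment at most $M^6$, and each coordinate of $u^{(L+1)}$ has sixth moment at most $M^6/(2n)^3$. The same computation with $b_m$ gives these bounds for $v$, and hence for $z$ (take $k=\infty$). Expanding the two inner products in $A_{jk}$ produces $d^2$ products of six coordinates, four of them from layer $L+1$. H\"older's inequality gives $|A_{jk}|\le\frac{n^2}4\,d^2M^6(2n)^{-2}=d^2M^6/16$.
\end{proof}

The main term depends only on the two numbers
\[
p_m:=\EE[a_mb_m],\qquad q_m:=\EE[\gamma_m^2].
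\]

\begin{lemma}\label{lem:B}
For $1\le m\le L$,
\begin{equation}\label{eq:T}
\begin{pmatrix}p_{m+1}\\q_{m+1}\end{pmatrix}=T\begin{pmatrix}p_m\\q_m\end{pmatrix},\qquad T:=I+\frac1n\begin{pmatrix}1&4\\2&3\end{pmatrix},
\end{equation}
except that $q_{m+1}$ is reset to $0$ when $m+1\in\{j,k\}$. Furthermore, for $j,k\le\ell$,
\begin{equation}\label{eq:B}
B_{jk}=\frac{\norm{y}^2}8\lr{p_\ell+(n+1)q_\ell}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:B}]
In layer $m$, Lemma \ref{lem:layer} and the Gaussian fourth moment formula give
\begin{equation}\label{eq:wick}
\EE[2\xi_iu_i^2v_i^2]=p_m+2q_m.
\end{equation}
Multiply out the averages in \eqref{eq:averages}, separating distinct indices from equal ones. In the absence of a reset, the result is
\[
p_{m+1}=\frac{n-1}n\,p_m+\frac2n(p_m+2q_m),\qquad q_{m+1}=\frac{n-1}n\,q_m+\frac2n(p_m+2q_m).
\]
A reset in layer $m+1$ does not affect $p_{m+1}$. This proves \eqref{eq:T}.

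For \eqref{eq:B}, averaging over $W^{(L+1)}$ replaces $\ip{u^{(L+1)}}{y}\ip{v^{(L+1)}}{y}$ by $\norm{y}^2\gamma_{L+1}/(2n)$. There are no resets above layer $\ell$, so $\EE_m[\gamma_{m+1}]=\gamma_m$ for $\ell<m\le L$. Therefore, with all coordinates taken in layer $\ell$,
\[
B_{jk}=\frac{\norm{y}^2}8\,\E{u_iv_i\cdot n\gamma_{\ell+1}}=\frac{\norm{y}^2}8\sum_{i'=1}^n\E{u_iv_i\cdot2\xi_{i'}u_{i'}v_{i'}}.
\]
Each of the $n-1$ terms with $i'\ne i$ equals $q_\ell$. The remaining term is $p_\ell+2q_\ell$ by \eqref{eq:wick}.
\end{proof}

The cube is now visible. The pair $(p,q)$ starts in layer $1$ at $4\rho^2(1,1)$, with $q_1$ reset to $0$ if $1\in\{j,k\}$. By \eqref{eq:T}, $p_m$ never decreases, and after the last reset $q_m$ gains at least $2p_m/n$ per layer. Thus
\begin{equation}\label{eq:lower}
p_m\ge4\rho^2,\qquad q_m\ge\frac{8\rho^2}n\times(\text{number of layers since the last reset}).
\end{equation}
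Inserting this in \eqref{eq:B} gives
\[
\sum_{j,k=1}^\ell B_{jk}\ge\rho^2\norm{y}^2\sum_{j,k=1}^\ell\lr{\frac12+\ell-\max\{j,k\}}=\rho^2\norm{y}^2\lr{\frac{\ell^3}3+\frac\ell6}.
\]
Lemma \ref{lem:split} with $y=0$ shows that $\sum_{j,k}A_{jk}\ge0$, so the lower bound in Theorem \ref{thm:main} follows.

To obtain \eqref{eq:main}, we solve the recursion. The matrix $T$ has eigenvectors $(1,1)$ and $(2,-1)$, with eigenvalues $\alpha=1+5/n$ and $\beta=1-1/n$. Hence $T^m$ maps $(1,0)$ to $\frac13(\alpha^m+2\beta^m,\ \alpha^m-\beta^m)$. For $j\le k\le\ell$, following $(p,q)$ from layer $1$ to $j$, from $j$ to $k$, and from $k$ to $\ell$ yields
\begin{equation}\label{eq:exact}
B_{jk}=B_{kj}=\frac{\rho^2\norm{y}^2}{18}\,\alpha^{j-1}\lr{\alpha^{k-j}+2\beta^{k-j}}\lr{(n+2)\alpha^{\ell-k}-(n-1)\beta^{\ell-k}}.
\end{equation}
What remains is a Riemann sum, in which all implicit constants depend only on $c_1$. Put $t=\ell/n$, and let $h$ be the symmetric function on $[0,t]^2$ given for $r\le s$ by
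\[
h(r,s)=\frac1{18}\,e^{5r}\lr{e^{5(s-r)}+2e^{r-s}}\lr{e^{5(t-s)}-e^{s-t}}.
\]
For $0\le m\le c_1n$ we have $\alpha^m=e^{5m/n}+O(1/n)$ and $\beta^m=e^{-m/n}+O(1/n)$. So \eqref{eq:exact} reads
\[
B_{jk}=\rho^2\norm{y}^2\lr{n\,h(j/n,k/n)+O(1)}.
\]
The function $h$ has Lipschitz constant $O(1)$. Hence $n\,h(j/n,k/n)$ is within $O(1)$ of $n^3$ times the integral of $h$ over $[\frac{j-1}n,\frac jn]\times[\frac{k-1}n,\frac kn]$. These squares tile $[0,t]^2$, and integrating first over $r\in[0,s]$ gives
\[
\iint_{[0,t]^2}h=\frac19\int_0^t\lr{se^{5s}+\frac{e^{5s}-e^{-s}}3}\lr{e^{5(t-s)}-e^{s-t}}ds=t^3\Phi(t).
\]
We conclude that
\[
\sum_{j,k=1}^\ell B_{jk}=\rho^2\norm{y}^2\lr{\Phi(\ell/n)\,\ell^3+O(\ell^2)}.
\]
Together with Lemmas \ref{lem:split} and \ref{lem:A}, this proves Theorem \ref{thm:main}.\qed

\section{Proof of Proposition \ref{prop:sharp}}
(a) Fix $t\in(0,c_1)$, take $\ell=L=\lfloor tn\rfloor$, and let $n\to\infty$. Comparing \eqref{eq:printed} with \eqref{eq:main} forces $c_2=\Phi(t)$ for every such $t$. By \eqref{eq:Phi}, $\Phi$ is not constant on $(0,c_1)$.

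\medskip\noindent
(b) Take $\ell=L$ and $k=\infty$. Then $\ip{u^{(L)}}{\sigma(z^{(L)})}=n\gamma_{L+1}/2$. Since $d=n$, we also have $\EE_{L+1}\ip{u^{(L+1)}}{y-z^{(L+1)}}=-\gamma_{L+1}/2$. By \eqref{eq:probe} and \eqref{eq:lower}, in which the only reset is now at layer $j$,
\[
-\EE\ip{\Delta z^{(L)}}{\sigma(z^{(L)})}=\frac{\eta n^2}8\sum_{j=1}^Lq_{L+1}\ge\eta n\sum_{j=1}^L(L+1-j)\ge\frac{\eta nL^2}2 .
\]
By \eqref{eq:averages}, $\EE\|\sigma(z^{(L)})\|^2=\frac n2\EE[b_{L+1}]=n$. The Cauchy--Schwarz inequality therefore gives $\EE\|\Delta z^{(L)}\|^2\ge n\eta^2L^4/4$, and the $n$ coordinates contribute equally.

\medskip\noindent
(c) Take $y=1$, and choose $x$ with $\EE\rho=1$ and $\EE\rho^2=\infty$. The mean squared update is then infinite, by the lower bound in Theorem \ref{thm:main}.

\medskip\noindent
(d) Take $\ell=L=2$, any fixed $n>2/c_1$, $x=(1,\dots,1)$ and $y=1$. With positive probability, all weights are positive and the output is less than $1$. On this event the matrices $G_m=-\nabla_{W^{(m)}}\mathcal L$, $m=1,2$, have positive entries, so the actual change in $z_i^{(2)}$ is at least $\eta^2(G_2G_1x)_i>0$. Its mean square is thus at least a positive multiple of $\eta^4$, which is not $O(\eta^2)$ as $\eta\to\infty$.\qed

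\section{Conclusion}
The $L^{-3/2}$ law for $\mu$P learning rates follows from one fact about random ReLU networks: two forward passes that have been decorrelated regain squared covariance at a rate of order $1/n$ per shared layer. Tracking this with a $2\times2$ matrix gives the law, its exact coefficient, and an error term that is uniform for $L=O(n)$. Like the argument of \cite{jelassi}, ours concerns the first-order update. It leaves open how large $\eta$ may be before the actual update departs from it.

\end{document}
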